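# The exact time horizon of dynamical mean field theory for stochastic gradient descent on polynomial losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine for how many steps the discrete dynamical mean-field theory (DMFT) of Gerbelot, Troiani, Mignacco, Krzakala and Zdeborová stays correct when the derivative of the loss is a polynomial of degree $k\ge3$, as in phase retrieval. We consider ridge-regularized stochastic gradient descent with extensive batches, on isotropic Gaussian data with sample size proportional to the dimension $d$, started off the line of the teacher. At any fixed step size the solution of the equations diverges. It tracks the algorithm, in relative error, while $k^t\le(1-\varepsilon)\log d$, and it is wrong at every step with $k^t\ge(1+\varepsilon)\log d$. If $k^t/\log d\to\rho\in(1,\infty)$, the iterate localizes on a few samples and its rescaled squared norm converges to a stable law of index $1/\rho$, so no deterministic equations can predict it. We also show that the equations have no continuous-time limit. For a convex loss with positive ridge, full batches and a polylogarithmically small step, they blow up while the algorithm converges.

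## 1. Introduction

Dynamical mean-field theory replaces a gradient method on high-dimensional random data by a low-dimensional stochastic process with memory. Gerbelot, Troiani, Mignacco, Krzakala and Zdeborová [12] proved that this reduction is exact in discrete time for stochastic gradient descent (SGD) and related methods, when the number of steps is fixed and the dimension diverges. A distinctive feature of their theorem is that the updates need only be *pseudo-Lipschitz*: they may grow like a power $k$ of their argument. This admits phase retrieval and other polynomial models without truncation.

Two improvements suggest themselves. One is to let the number of steps grow with the dimension. The other is to send the step size to zero and recover gradient flow. Both are possible for Lipschitz updates, the first up to about $\log d$ steps [24] and the second on any bounded time interval [8]. We show that for polynomial updates the first stops at $\log_k\log d$ steps and the second is impossible.

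Consider the empirical risk
$$
\mathcal R(\mathbf w)=\sum_{\mu=1}^n l(\mathbf x_\mu^\top\mathbf w,y_\mu)+\frac\lambda2|\mathbf w|^2,\qquad \mathbf y=\mathbf X\mathbf w^*,
$$
where $\mathbf X\in\mathbb R^{n\times d}$ has rows $\mathbf x_\mu$ and i.i.d. Gaussian entries, and $n/d$ is fixed. The derivative $l'=\partial_rl(r,y)$ is a polynomial of total degree $k\ge3$ containing the monomial $r^k$. We run SGD with extensive batches and a constant step size, from a point not parallel to $\mathbf w^*$. Our results are the following.

1. **The horizon.** At a fixed step size the DMFT solution diverges as $t\to\infty$. It describes the iterate with vanishing relative error when $k^t\le(1-\varepsilon)\log d$, and overestimates its norm by an unbounded factor when $k^t\ge(1+\varepsilon)\log d$. For small $\varepsilon$ this leaves at most one step undecided.
2. **No deterministic theory goes further.** If $k^t/\log d\to\rho\in(1,\infty)$, the iterate is macroscopically aligned with individual samples, and its rescaled squared norm has a non-degenerate stable limit.
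3. **No continuous-time limit.** As the step size $\gamma$ tends to zero, the DMFT solution blows up after $O(\log(1/\gamma))$ steps, hence in vanishing physical time. For a nonnegative loss, gradient flow stays bounded on bounded time intervals.
4. **Failure on convergent runs.** For a convex loss, $\lambda>0$, full batches and a polylogarithmically small step, the algorithm converges linearly while the equations blow up after $O(\log\log d)$ steps.

The cause is the memory term. It feeds each sample's own gradient back into its preactivation, which after $t$ steps is a polynomial of degree $k^t$ in Gaussian variables. The second moment of this polynomial comes from events of probability about $e^{-k^t}$. A dataset of size $n$ contains such events only while $k^t<\log n$.

## 2. Related works

Fixed-time limits for Lipschitz first-order methods are proved in [8, 9], and for polynomial iterations in [3, 17]. The continuous-time results of [8, 11] are obtained by passing to the limit from a time discretization. Corollary 3.3 shows that this cannot be done with the plain Euler discretization of a polynomial loss. We make no claim against the continuous-time equations themselves, which were applied to phase retrieval in [21].

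For Lipschitz updates and a growing number of steps, Rush and Venkataramanan [26] reach $o(\log d/\log\log d)$ iterations of approximate message passing. Reeves [24] reaches $o(\log d)$ iterations of general first-order methods, under a condition on the covariance, and shows that this scale can be tight. Polynomial horizons are known for particular algorithms [17, 18]. The entrywise state evolution bounds of Han [13] are effective for $t\ll\log\log d$, but no breakdown is claimed there.

The closest earlier indication of our threshold is due to Jones and Pesenti [17]. They observe that their Gaussian classification of diagrams fails for diagrams of size about $\log d$. To our knowledge, neither a failure of DMFT at the scale $\log\log d$, nor its exact location, nor the law of the iterate beyond it has been established before.

Several ideas we use come from elsewhere.

- Rare Gaussian events make Euler schemes with superlinear coefficients diverge in mean square. This was shown by Hutzenthaler, Jentzen and Kloeden [15]; see also [22] for the least-mean-fourth algorithm. Proposition 3.2 is the analogue for DMFT.
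- For sums of independent variables, the passage from a law of large numbers to a stable law is the freezing transition of the random energy model [5, 7, 10]. Our task is to reduce SGD, in which all samples interact, to such a sum.
- We use Gaussian conditioning [4, 6, 12] in the orthonormal form of [18, 19]. Conditioning was applied to the related tensor power iteration in [1], from a warm start, and in [27], with a superlinear number of components.
- Appendix C follows the leave-one-out method of [20].

## 3. Main result

We study the SGD iteration of [12] with ridge regularization:
$$
\mathbf w^{t+1}=\beta\,\mathbf w^t+\mathbf X^\top\mathbf g^t,\qquad \mathbf g^t=-\bar\gamma\,\mathbf s^t\odot l'(\mathbf r^t,\mathbf y),\qquad \mathbf r^t=\mathbf X\mathbf w^t. \tag{3.1}
$$
Here $\beta=1-\gamma\lambda$ and $\bar\gamma=\gamma/b$, where $b$ is the batch fraction, and $\mathbf s^t\in\{0,1\}^n$ selects the batch.

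With the teacher carried as an extra column, the DMFT equations of [12] for (3.1) are
$$
\begin{aligned}
\theta^{t+1}&=\beta\theta^t+\sum_{j\in\{*,0,\dots,t\}}R_g(t,j)\,\theta^j+u^t, & R_g(t,j)&=\alpha\,\mathbb E\,\frac{\partial g^t}{\partial\omega^j},\\
\eta^t&=\omega^t+\sum_{j=0}^{t-1}R_\theta(t,j)\,g^j, & R_\theta(t,j)&=\mathbb E\,\frac{\partial\theta^t}{\partial u^j},\\
g^t&=-\bar\gamma\,s^t\,l'(\eta^t,\omega^*).
\end{aligned}\tag{3.2}
$$
Here $\alpha=n/d$. The processes $\omega$ and $u$ are centered Gaussian, with covariances $C_\theta(t,j)=\mathbb E[\theta^t\theta^j]$ and $C_g(t,j)=\alpha\,\mathbb E[g^tg^j]$. The $s^t$ are i.i.d. Bernoulli$(b)$, and $(\theta^*,\theta^0)$ has the second-moment matrix $Q$ of (A3) below. These four sources of randomness are independent.

We write $\boldsymbol\theta^t\in\mathbb R^d$ for the vector whose $i$-th coordinate solves the first equation with initial data $(w_i^*,w_i^0)$ and its own independent copy of $u$. The theory predicts in particular that $|\mathbf w^t|^2/d$ is close to $C_\theta(t,t)$.

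### 3.1. Examples of losses

**Phase retrieval.** The loss $l=\frac14(r^2-y^2)^2$ has $l'=r^3-ry^2$, so $k=3$.

**Quartic regression.** The loss $l=\frac14(r-y)^4$ is convex and has $k=3$.

**Polynomial single-index models.** Let the student activation have degree $D\ge2$ and the teacher activation degree at most $D$. The square loss, multiplied by a suitable constant, has $k=2D-1$.

### 3.2. Statement of the main theorem

**Notations.** For vectors, $|\cdot|_p$ is the unnormalized $\ell_p$ norm and $|\cdot|=|\cdot|_2$. For random variables, $\|\cdot\|_p$ is the $L^p$ norm. "With high probability" means with probability tending to one as $d\to\infty$. The points of a unit-rate Poisson process on $(0,\infty)$ are denoted $\Gamma_1<\Gamma_2<\cdots$.

**Assumptions.**

- **(A1)** $n/d=\alpha\in(0,\infty)$ is fixed, and $\mathbf X$ has i.i.d. $\mathcal N(0,1/d)$ entries.
- **(A2)** $l$ is a polynomial. Its derivative $l'=\partial_rl$ has total degree $k\ge3$, and the coefficient of $r^k$ in $l'$ is $1$.
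- **(A3)** $\mathbf w^*$ and $\mathbf w^0$ are deterministic, and $Q=\frac1d[\mathbf w^*|\mathbf w^0]^\top[\mathbf w^*|\mathbf w^0]$ is a fixed positive definite matrix.
- **(A4)** $\gamma>0$, $\lambda\ge0$ and $b\in(0,1]$ are fixed. The $s^t_\mu$ are i.i.d. Bernoulli$(b)$ and independent of $\mathbf X$.

Let $\sigma>0$ be the distance from $\mathbf w^0/\sqrt d$ to the line $\mathbb R\mathbf w^*$. Let $h>0$ be the maximum modulus of the degree-$k$ part of $l'$ on the ellipse $(y,r)Q^{-1}(y,r)^\top=1$. Put
$$
\kappa=\bar\gamma^{2/(k-1)}h^{2/k},\qquad A=1+\alpha^{-1/2}.
$$

**Theorem 3.1** (Exact horizon of DMFT). *Assume (A1)–(A4) and fix $\varepsilon\in(0,1/2]$.*

*(i) As $t\to\infty$, $\;C_\theta(t,t)=(2\kappa k^t/e)^{k^t}e^{o(k^t)}$.*

*(ii) There is a coupling such that, with high probability, for all $t$ with $k^t\le(1-\varepsilon)\log d$, each of*
$$
\frac{|\mathbf w^t-\boldsymbol\theta^t|}{\sqrt{d\,C_\theta(t,t)}},\qquad\left|\frac{|\mathbf w^t|^2}{d\,C_\theta(t,t)}-1\right|,\qquad\frac{\max_\mu(\mathbf x_\mu^\top\mathbf w^t)^2}{|\mathbf w^t|^2}
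$$
*is at most $d^{-\varepsilon^2/3}$.*

*(iii) In probability,*
$$
\sup_{t:\;k^t\ge(1+\varepsilon)\log d}\ \frac{|\mathbf w^t|^2}{d\,C_\theta(t,t)}\longrightarrow0 .
$$

*(iv) Along any sequence of pairs $(d,t)$ with $d\to\infty$ and $k^t/\log d\to\rho\in(1,\infty)$, there are deterministic $a_t=a_t(d)>0$ such that*
$$
\frac1{a_t^2}\Big(|\mathbf w^t|^2,\ \max_\mu(\mathbf x_\mu^\top\mathbf w^t)^2\Big)\xrightarrow{\ \text{law}\ }\Big(\sum_{i\ge1}\Gamma_i^{-\rho},\ \Gamma_1^{-\rho}\Big),
\qquad
\frac{a_t^2}{d\,C_\theta(t,t)}=d^{-(\rho\log\rho-\rho+1)+o(1)}.
$$

The sum $\sum_i\Gamma_i^{-\rho}$ is a positive stable variable of index $1/\rho$. Since it is not constant, no deterministic sequence approximates $|\mathbf w^t|^2$ within a factor $1+o(1)$ in case (iv). Deterministic finite-size corrections to (3.2) therefore cannot extend the horizon.

The transition is also visible in the direction of the iterate. Since $|\mathbf x_\mu|\to1$ uniformly in $\mu$, the largest squared cosine between $\mathbf w^t$ and a sample tends to $0$ in case (ii), and to $\Gamma_1^{-\rho}/\sum_i\Gamma_i^{-\rho}$ in case (iv).

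The threshold does not depend on $\gamma,b,\lambda,\alpha$, although the dimension needed to observe it may. Parts (i) and (ii) show that at a fixed step size the algorithm itself becomes unbounded as $d\to\infty$. To treat small steps we use a bound with explicit constants.

**Proposition 3.2.** *Under (A1)–(A4), for every $t\ge0$,*
$$
C_\theta(t,t)\ \ge\ A^{-2}\,b^t\,\bar\gamma^{\,2(k^t-1)/(k-1)}\,\sigma^{2k^t}\,(k^t)!\,.
$$
*In particular, if $\bar\gamma\le1$ and $k^t\ge e^2\sigma^{-2}\bar\gamma^{-2/(k-1)}$, then $C_\theta(t,t)\ge A^{-2}b^te^{k^t}$.*

For example, take phase retrieval with $\gamma=0.01$, $b=1$, $\sigma=1$ and $\alpha\ge1$. After six steps the exact solution of (3.2) satisfies $C_\theta(6,6)\ge\frac14\,10^{-1456}\,729!>10^{315}$.

**Corollary 3.3** (Small step sizes). *Assume (A1)–(A4), except that $\gamma$ now varies.*

*(i) For every $\tau>0$, $\;C_\theta(\lceil\tau/\gamma\rceil,\lceil\tau/\gamma\rceil)\to\infty$ as $\gamma\to0$. If $l\ge0$, then with high probability the gradient flow of $\mathcal R$ satisfies $|\mathbf w(\tau)-\mathbf w^0|^2\le C\tau d$ for all $\tau\ge0$.*

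*(ii) Let $l(\cdot,y)$ be convex for every $y$, and let $\lambda>0$ and $b=1$. There are $c,C>0$ such that the following holds for $\gamma=c(\log d)^{-k(k-1)/2}$. With high probability the minimizer $\hat{\mathbf w}$ of $\mathcal R$ satisfies*
$$
|\mathbf w^t-\hat{\mathbf w}|\le C\sqrt d\,(1-\gamma\lambda)^t\quad\text{for all }t\ge0,
$$
*whereas $C_\theta(t,t)\ge A^{-2}e^{k^t}$ for all $t\ge k\log_k\log d+C$.*

## 4. Proof

Subsection 4.1 rewrites (3.2) in an orthonormal basis and proves Proposition 3.2, which already displays the mechanism. Subsection 4.2 shows that the algorithm obeys almost the same recursion, with expectations replaced by sample averages. Subsections 4.3 and 4.4 treat the two sides of the horizon. General probability lemmas are collected in Appendix A.

**Notations for the proof.** Constants $c,C$ depend only on $l,\alpha,Q,\gamma,\lambda,b$. Let $\zeta=(z_{-1},z_0,z_1,\dots;s^0,s^1,\dots)$ have independent entries, the $z_j$ standard Gaussian and the $s^j$ Bernoulli$(b)$. Put $\langle F,G\rangle=\mathbb E[F(\zeta)G(\zeta)]$.

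Let $\mathcal P_t$ be the space of functions of $(z_{-1},\dots,z_t;s^0,\dots,s^{t-1})$ that are polynomials of degree at most $k^t$ in $z$ for each value of $s$. "Degree" always refers to $z$. We have
$$
\dim\mathcal P_t\le2^t(k^t+1)^{t+2}.
$$

Let $T$ be the largest integer with $k^T\le k\log n$. The symbol $L_t$ denotes a deterministic sequence, independent of $n$ and of the exponent $p$, with $L_t\ge1$ and $\log L_t=o(k^t)$. It may change from line to line. The sequences $C^t$, $\dim\mathcal P_{t+1}$ and $\prod_{j\le t+1}L_j$ are of this type, and $L_t=n^{o(1)}$ uniformly in $t\le T$.

### 4.1. A first computation: the leading coefficient

Let $\mathbf e_{-1},\mathbf e_0$ be the Gram–Schmidt orthonormalization of $\mathbf w^*,\mathbf w^0$. Let $c^*$ and $c^0$ be the coordinates of $\mathbf w^*/\sqrt d$ and $\mathbf w^0/\sqrt d$ in this basis, so that $c^*_0=0$ and $c^0_0=\sigma$. Coordinate vectors are padded with zeros.

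Set $y=c^*_{-1}z_{-1}$, $\xi_{-1}=z_{-1}$ and $\xi_0=z_0$. For $t\ge0$ define
$$
\begin{gathered}
\eta^t=\sum_{j=-1}^tc^t_j\xi_j,\qquad g^t=-\bar\gamma s^tl'(\eta^t,y),\qquad g^t_\perp=g^t-\sum_{j=0}^{t-1}\langle g^t,\phi_j\rangle\phi_j,\qquad\phi_t=\frac{g^t_\perp}{\|g^t_\perp\|_2},\\
\xi_{t+1}=z_{t+1}+\alpha^{-1/2}\phi_t,\qquad c^{t+1}_j=\beta c^t_j+\alpha\langle g^t,\xi_j\rangle\quad(-1\le j\le t+1).
\end{gathered}\tag{4.1}
$$

Let $H(z_{-1},z_0)$ be the degree-$k$ part of $l'(\eta^0,y)$. Its maximum modulus on the unit circle is $h$, and its $z_0^k$ coefficient is $\sigma^k$. Let $S_t$ be the event $\{s^0=\dots=s^{t-1}=1\}$.

**Lemma 4.1.** *The recursion (4.1) is well defined, and the following hold.*

*(a) $\xi_t,\eta^t\in\mathcal P_t$ and $g^t,\phi_t\in\mathcal P_{t+1}$. Moreover $c^{t+1}_{t+1}=\sqrt\alpha\,\|g^t_\perp\|_2$, and*
$$
\eta^{t+1}=g^t+J^{t+1},\qquad\deg J^{t+1}\le k^t. \tag{4.2}
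$$

*(b) Let $t\ge1$. On $S_t$, $\eta^t$ is a polynomial $P_t(z)$ of degree $k^t$, with top-degree part $(-\bar\gamma)^{(k^t-1)/(k-1)}H^{k^{t-1}}$. Off $S_t$, its degree is at most $k^{t-1}$.*

*(c) The variables $\eta^t,g^t$ are those of (3.2), and $C_\theta(t,j)=c^t\cdot c^j$.*

*Proof.* We prove (a) and (b) by induction. On $S_{t+1}$ the top-degree part of $g^t$ is $-\bar\gamma H$ if $t=0$. If $t\ge1$, it is $-\bar\gamma$ times the $k$-th power of the top-degree part of $P_t$. So $g^t$ has degree $k^{t+1}$, while the earlier $\phi_j$ have degree at most $k^t$. Hence $g^t_\perp\ne0$.

As $g^t$ does not involve $z_{t+1}$, we get $c_{t+1}^{t+1}=\sqrt\alpha\|g^t_\perp\|_2$. Therefore
$$
\eta^{t+1}=g^t_\perp+c^{t+1}_{t+1}z_{t+1}+\sum_{j\le t}c_j^{t+1}\xi_j ,
$$
which gives (4.2). Off $S_{t+1}$, either $s^t=0$ or $\deg\eta^t\le k^{t-1}$. In both cases $\deg g^t\le k^t$. This completes the induction.

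For (c), let $\psi_{-1},\psi_0$ be the Gram–Schmidt orthonormalization of $\theta^*,\theta^0$ in $L^2$, and let $\psi_1,\psi_2,\dots$ be fresh standard Gaussians. Put
$$
\theta^t=\sum_jc^t_j\psi_j,\qquad\omega^t=\sum_jc^t_jz_j,\qquad u^t=\sqrt\alpha\sum_{j=0}^t\langle g^t,\phi_j\rangle\psi_{j+1},
$$
and $\omega^*=y$. Then $\omega$ and $u$ have the required covariances.

Suppose (3.2) holds up to $\theta^t$ and $\eta^{t-1}$. The equation for $\theta$ is linear, so $\theta^t-\sum_{j<t}R_\theta(t,j)u^j$ lies in the span of $\psi_{-1},\psi_0$. Apply the linear map that annihilates $\psi_{-1},\psi_0$ and sends $\psi_{j+1}$ to $\alpha^{-1/2}\phi_j$. It sends $u^j$ to $g^j$ and $\theta^t$ to $\eta^t-\omega^t$. This gives the equation for $\eta^t$.

Stein's lemma now gives $\alpha\langle g^t,z_i\rangle=\sum_jR_g(t,j)c^j_i$. Substituting this in the formula for $c^{t+1}$ gives the equation for $\theta^{t+1}$. Since (3.2) determines its solution step by step, (c) follows. ∎

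Put $N_t=|c^t|=C_\theta(t,t)^{1/2}$. Each of the families $(z_j)$ and $(\phi_j)$ is orthonormal, so $\|\sum_jv_j\xi_j\|_2\le A|v|$ for every $v$. This bound and its dual give
$$
\|\eta^t\|_2\le AN_t,\qquad N_{t+1}\le|\beta|N_t+\alpha A\|g^t\|_2. \tag{4.3}
$$

*Proof of Proposition 3.2.* Let $D=k^t$. On $S_t$, the coefficient of $z_0^D$ in $\eta^t$ has modulus $\bar\gamma^{(D-1)/(k-1)}\sigma^D$. Every other monomial of degree at most $D$ is orthogonal to the monic Hermite polynomial $\mathrm{He}_D(z_0)$, whose squared norm is $D!$. Projecting on $\mathbf 1_{S_t}\mathrm{He}_D(z_0)$ gives
$$
\|\eta^t\|_2^2\ge b^t\,\bar\gamma^{2(D-1)/(k-1)}\sigma^{2D}D!\,.
$$
We conclude with (4.3) and $D!\ge(D/e)^D$. ∎

To locate the horizon we need all moments at the exponential scale. Define
$$
\Lambda_t(p)=(\kappa pk^t/e)^{k^t/2},\qquad\text{so that}\qquad\Lambda_t(kp)^k=\Lambda_{t+1}(p),\quad\Lambda_t(p)=(p/2)^{k^t/2}\Lambda_t(2).
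$$

**Lemma 4.2.** *For all $p\ge2$, we have $\|\eta^t\|_p\le L_t\Lambda_t(p)$ and $\|g^t\|_p\le L_t\Lambda_{t+1}(p)$. The numbers $N_{t+1}$, $\|g^t\|_2$ and $\|g^t_\perp\|_2$ agree up to constant factors, $N_t\le CN_{t+1}$, and*
$$
L_t^{-1}\Lambda_t(2)\le N_t\le L_t\Lambda_t(2).
$$

The proof is in Appendix B. The last display is Theorem 3.1(i).

### 4.2. The general case: an exact recursion in finite dimension

We extend $\mathbf e_{-1},\mathbf e_0$ to orthonormal families $(\mathbf e_j)$ in $\mathbb R^d$ and $(\mathbf f_j)$ in $\mathbb R^n$. For $t=0,\dots,T-1$:

- Let $\mathbf f_t$ be the normalized component of $\mathbf g^t$ orthogonal to $\mathbf f_0,\dots,\mathbf f_{t-1}$. If that component vanishes, choose an orthogonal unit vector by a fixed rule.
- Write the component of $\mathbf X^\top\mathbf f_t$ orthogonal to $\mathbf e_{-1},\dots,\mathbf e_t$ as $\chi_t\mathbf e_{t+1}$, with $\chi_t>0$.

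By (3.1), $\mathbf w^t=\sqrt d\sum_{j\le t}\hat c^t_j\mathbf e_j$ for some coefficients $\hat c^t$.

Condition on the batches and reveal $\mathbf X\mathbf e_{-1},\mathbf X\mathbf e_0,\mathbf X^\top\mathbf f_0,\mathbf X\mathbf e_1,\dots$ in this order. Each query is determined by the previous answers. By Gaussian conditioning [12, Lemma A.1], the block of $\mathbf X$ between the orthogonal complements of the previous queries is again i.i.d. $\mathcal N(0,1/d)$, independently of those answers.

Hence $d\chi_t^2$ is chi-square with $d-t-2$ degrees of freedom. By construction, $\mathbf f_j^\top\mathbf X\mathbf e_{t+1}$ equals $0$ for $j<t$ and $\chi_t$ for $j=t$. The remaining part of $\sqrt d\,\mathbf X\mathbf e_{t+1}$ is standard Gaussian on the complement of $\mathbf f_0,\dots,\mathbf f_t$. Completing it with independent Gaussian components along these vectors gives
$$
\sqrt d\,\mathbf X\mathbf e_{t+1}=\sqrt d\,\chi_t\mathbf f_t+\mathbf z_{t+1}-\sum_{j=0}^t(\mathbf f_j^\top\mathbf z_{t+1})\mathbf f_j. \tag{4.4}
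$$
Put also $\mathbf z_j=\sqrt d\,\mathbf X\mathbf e_j$ for $j=-1,0$. The vectors $\mathbf z_{-1},\dots,\mathbf z_T$ are independent standard Gaussians, independent of the batches. Their $\mu$-th entries and the $s^j_\mu$ thus form i.i.d. copies $\zeta_\mu$ of the relevant entries of $\zeta$.

Write $[F]=(F(\zeta_\mu))_{\mu\le n}$, $\langle F,G\rangle_n=\frac1n[F]^\top[G]$ and $\|F\|_{(n)}^2=\langle F,F\rangle_n$. Define hatted quantities by (4.1), with $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_{(n)}$ in place of $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$, and with
$$
\hat\xi_{t+1}=z_{t+1}+\alpha^{-1/2}\chi_t\hat\phi_t-\sum_{j=0}^t\langle z_{t+1},\hat\phi_j\rangle_n\hat\phi_j .
$$
As long as no denominator vanishes, (3.1) and (4.4) show by induction that this recursion produces the coefficients $\hat c^t$ above, and that
$$
[\hat\xi_j]=\sqrt d\,\mathbf X\mathbf e_j,\quad[\hat\phi_j]=\sqrt n\,\mathbf f_j,\quad[\hat\eta^t]=\mathbf r^t,\quad[\hat g^t]=\mathbf g^t,\quad\hat c_{t+1}^{t+1}=\sqrt\alpha\,\chi_t\|\hat g^t_\perp\|_{(n)}.
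$$
The hatted functions lie in the same spaces as their unhatted versions, but have random coefficients. Their norms $\|\cdot\|_p$ are computed with these coefficients frozen.

Substituting (4.4) into $\mathbf r^{t+1}=\sqrt d\sum_j\hat c_j^{t+1}\mathbf X\mathbf e_j$ gives the analogue of (4.2):
$$
\mathbf r^{t+1}=\pi_t\,\mathbf g^t+[\hat J^{t+1}],\qquad\pi_t=\chi_t^2-\chi_t\,\mathbf f_t^\top\mathbf z_{t+1}/\sqrt d, \tag{4.5}
$$
where
$$
\hat J^{t+1}=\sum_{j\le t}\hat c_j^{t+1}\hat\xi_j+\hat c^{t+1}_{t+1}z_{t+1}-\sum_{j<t}\Big(\pi_t\langle\hat g^t,\hat\phi_j\rangle_n+\hat c_{t+1}^{t+1}\langle z_{t+1},\hat\phi_j\rangle_n\Big)\hat\phi_j .
$$
The function $\hat J^{t+1}\in\mathcal P_{t+1}$ has degree at most $k^t$. Identity (4.5) does not require $\|\hat g_\perp^t\|_{(n)}\ne0$.

### 4.3. Before the horizon

Let $\nu=\exp((\log\log n)^3)=n^{o(1)}$. We work on the following event, which has high probability by Gaussian tail bounds and Lemma A.2:

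- $\|\mathbf X\|_{\rm op}\le C$ and $|\mathbf y|_\infty+|\mathbf r^0|_\infty\le C\sqrt{\log n}$;
- $|\chi_t-1|$ and $|\mathbf f_j^\top\mathbf z_{t+1}|/\sqrt n$ are at most $\nu n^{-1/2}$ for $j\le t<T$;
- (A.2) holds for $p=4$ and $p=2/(1-\varepsilon)$, and (A.3) holds for the $O(T)$ pairs $(t,p)$ used below.

On this event $\pi_t=1+O(\nu n^{-1/2})$.

Let $\Delta_t$ be the maximum of $|\hat c^j-c^j|/N_j$ and $\|\hat\xi_j-\xi_j\|_2$ over $0\le j\le t$, and of $\|\hat\phi_j-\phi_j\|_2$ over $j<t$. Thus $\Delta_0=0$.

**Lemma 4.3** (One step). *Let $t<T$ and $p\in\{4,\,2/(1-\varepsilon)\}$. For a suitable sequence $L_t$,*
$$
\Delta_{t+1}\le L_t\Big(2^{k^t/2}\Delta_t+\nu\,n^{2/p-1}(p/2)^{k^{t+1}}\Big) \tag{4.6}
$$
*whenever the right side is at most $1$. In that case $\|\hat g^t_\perp\|_{(n)}\neq0$.*

*Proof.* We have $\|\hat\eta^t-\eta^t\|_2\le L_t\Delta_tN_t$. Apply Lemma A.1 and Lemma 4.2, together with $p'-1\le2\cdot(p'/2)$. For every $p'\ge2$ this gives
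$$
\|\hat\eta^t-\eta^t\|_{p'}\le L_t2^{k^t/2}\Delta_t\,\Lambda_t(p'). \tag{4.7}
$$
Since $2^{k^t/2}\Delta_t\le1$, the $L^{kp'}$ norms of $\eta^t$, $\hat\eta^t$ and $1+|y|$ are all at most $L_t\Lambda_t(kp')$. Also
$$
|l'(r,y)-l'(r',y)|\le C|r-r'|\,(1+|y|+|r|+|r'|)^{k-1}.
$$
Hölder's inequality therefore gives
$$
\|\hat g^t-g^t\|_{p'}\le L_t2^{k^t/2}\Delta_t\,\Lambda_{t+1}(p'),\qquad\|\hat g^t\|_{p'}\le L_t\Lambda_{t+1}(p'). \tag{4.8}
$$

Let $\hat F$ be one of $\hat g^t/N_{t+1}$, $\hat\xi_j$ ($j\le t$) or $\hat\phi_j$ ($j<t$), and let $F$ be its unhatted version. Then $\|\hat F\|_p\le L_t(p/2)^{k^{t+1}/2}$. For the first function this follows from (4.8). For the others it follows from Lemma A.1 and $p-1\le(p/2)^k$.

Denote the bracket in (4.6) by $\delta$. By (A.2), and (4.8) with $p'=2$,
$$
|\langle\hat g^t,\hat F\rangle_n-\langle g^t,F\rangle|\le L_t\,\delta\,N_{t+1}.
$$
Now
$$
\|\hat g^t_\perp\|_{(n)}^2=\|\hat g^t\|_{(n)}^2-\sum_{j<t}\langle\hat g^t,\hat\phi_j\rangle_n^2,
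$$
and $\|g^t_\perp\|_2\ge cN_{t+1}$ by Lemma 4.2. So the ratio $\|\hat g_\perp^t\|_{(n)}/\|g^t_\perp\|_2$ is within $L_t\delta$ of $1$. It is at least $1/2$ if the sequence in (4.6) is chosen large enough.

Insert these estimates in the definitions of $\hat\phi_t$, $\hat\xi_{t+1}$ and $\hat c^{t+1}$. Each involves $O(t+1)$ terms. The errors due to $\chi_t$ and $\langle z_{t+1},\hat\phi_j\rangle_n$ are at most $\nu n^{-1/2}\le\delta$, and $N_t\le CN_{t+1}$. This yields (4.6). ∎

**Induction.** Take $p=4$. Since $2^{k^t/2}2^{k^t}\le2^{k^{t+1}}$, iterating (4.6) gives
$$
\Delta_t\le L_t\,\nu\,n^{-1/2}\,2^{k^t}\qquad\text{whenever }k^t\le\tfrac25\log n. \tag{4.9}
$$
The hypothesis of Lemma 4.3 holds throughout this range. Indeed $\frac25\cdot\frac32\log2<0.42$, so even $L_t2^{k^t/2}\Delta_t\le n^{-1/20}$ there.

In the same range, every coefficient in the formula for $\hat J^{t+1}$ is at most
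$$
C\big(|\mathbf w^{t+1}|/\sqrt d+\|\hat g^t\|_{(n)}\big)\le C\big(N_t+\|\hat g^t\|_{(n)}\big)\le L_t(\log n)\Lambda_{t+1}(2),
$$
by (3.1), (A.3) and (4.8). The functions they multiply have bounded $L^2$ norm. By Lemma A.1,
$$
\|\hat J^{t+1}\|_p\le L_t(\log n)\,(p-1)^{k^t/2}\Lambda_{t+1}(2)\qquad\text{for }p\ge2,\ k^t\le\tfrac25\log n. \tag{4.10}
$$

**Proof of Theorem 3.1(ii).** The case $t=0$ is immediate. Let $t\ge1$ and $k^t\le(1-\varepsilon)\log d$. Then $k^{t-1}\le\frac13\log n$, so (4.9) gives $2^{k^{t-1}/2}\Delta_{t-1}\le n^{-0.15}$.

For the last step take $p=2/(1-\varepsilon)$. Since $\varepsilon+(1-\varepsilon)\log(1-\varepsilon)\ge\varepsilon^2/2$,
$$
n^{2/p-1}(p/2)^{k^t}\le Cn^{-\varepsilon^2/2}. \tag{4.11}
$$
As $\varepsilon^2/2<0.15$, Lemma 4.3 gives $\Delta_t\le n^{-\varepsilon^2/2+o(1)}$. Because $|\mathbf w^t|=\sqrt d\,|\hat c^t|$, this proves the second bound.

For the first bound, put $\boldsymbol\psi_j=\sqrt d\,\mathbf e_j$ for $j=-1,0$. For $j\ge0$, obtain $\boldsymbol\psi_{j+1}$ from $\sqrt d\,\chi_j\mathbf e_{j+1}$ by adding independent standard Gaussian components along $\mathbf e_{-1},\dots,\mathbf e_j$. Then $\boldsymbol\psi_1,\boldsymbol\psi_2,\dots$ are independent standard Gaussian vectors. With high probability, $|\boldsymbol\psi_j-\sqrt d\,\mathbf e_j|\le C\nu$ for all $j\le T$. By the proof of Lemma 4.1(c) we may take $\boldsymbol\theta^t=\sum_jc^t_j\boldsymbol\psi_j$. Then
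$$
|\mathbf w^t-\boldsymbol\theta^t|\le(\sqrt d\,\Delta_t+C\nu\sqrt T)\,N_t .
$$

For the third bound, (4.5), (4.8), (4.10) and (A.3) give
$$
|\mathbf r^t|_\infty\le|\mathbf r^t|_p\le n^{1/p+o(1)}(p/2)^{k^t/2}N_t .
$$
Square this, divide by $dN_t^2$ and use (4.11). ∎

### 4.4. After the horizon

Let $k^t/\log d\to\rho\in(1,\infty)$. Choose the integer $i_0\ge0$ with $\rho_1=\rho k^{-i_0}\in(1,k]$, and set
$$
t_1=t-i_0,\qquad\rho_n=k^{t_1}/\log n\to\rho_1,\qquad p_j=2k^{t_1-j}.
$$
For large $n$ we have $k^{t_1-2}\le\frac25\log n$. So (4.5) and (4.10) are available for $\mathbf r^j$ and $\hat J^j$ with $j\le t_1-1$.

**A system of independent samples.** Fix a large integer $m$, to be chosen below. Let $I_j$ be the set of samples that belong to all the batches $0,\dots,j-1$. With entrywise powers, define
$$
v^m_\mu=P_m(\zeta_\mu)\mathbf 1_{\{\mu\in I_m\}},\qquad\mathbf v^{j+1}=-\bar\gamma\,\mathbf s^j\odot(\mathbf v^j)^k\quad(j\ge m).
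$$
By Lemma 4.1(b), the top-degree part of $P_j$ has maximum modulus $h_j=\bar\gamma^{-1/(k-1)}\kappa^{k^j/2}$ on the unit sphere, and $h_{j+1}=\bar\gamma h_j^k$. Hence
$$
|v_\mu^j|=h_j(2V_\mu)^{k^j/2}\mathbf 1_{\{\mu\in I_j\}},\qquad V_\mu=\tfrac12\big(|P_m(\zeta_\mu)|/h_m\big)^{2/k^m}.
$$
The $V_\mu$ are i.i.d. and independent of the batches, and Lemmas A.3 and A.4 apply to them. With the quantile function $U$ of Lemma A.4, put
$$
a_j=h_j\big(2U(nb^j)\big)^{k^j/2}.
$$
For $j=t_1+i$ with $i\ge0$ fixed, Lemma A.4 gives
$$
\text{the decreasing rearrangement of }\big((v^j_\mu/a_j)^2\big)_\mu\ \text{ converges in law in }\ell_1\text{ to }\ \big(\Gamma_q^{-\rho_1k^i}\big)_{q\ge1}. \tag{4.12}
$$

We will prove that, for the same $j$,
$$
|\mathbf w^j-\mathbf X^\top\mathbf v^j|=o_P(a_j). \tag{4.13}
$$
Let $\mathbf Y$ have entries $1+|y_\mu|$. By (A2) and Hölder's inequality, for any vectors $\mathbf r,\mathbf v$,
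$$
|l'(\mathbf r,\mathbf y)-\mathbf v^k|_p\le C\,\Theta\,(|\mathbf v|_{kp}+\Theta)^{k-1},\qquad\Theta=|\mathbf r-\mathbf v|_{kp}+|\mathbf Y|_{kp}. \tag{4.14}
$$

**Comparison up to time $t_1$.** Put $\bar V=|(V_\mu)_{\mu\le n}|_{k^{t_1}}$ and $B_j=h_j(2\bar V)^{k^j/2}$. Then
$$
|\mathbf v^j|_{p_j}\le B_j,\qquad B_{j+1}=\bar\gamma B_j^k .
$$
By Lemma A.4, $\bar V/\log n\to1$ in probability, and
$$
B_{t_1}^2/a_{t_1}^2=O_P(1)\,\big(U(n)/U(nb^{t_1})\big)^{k^{t_1}}=O_P\big((\log n)^C\big). \tag{4.15}
$$
Here we used $U(n)-U(nb^{t_1})\le1+2t_1\log(1/b)$ and $t_1=O(\log\log n)$. The exponent $C$ does not depend on $m$.

For $m\le j\le t_1-1$ let $\delta_j=|\mathbf r^j-\mathbf v^j|_{p_j}/B_j$. There are three sources of error. We claim that, with high probability and uniformly in such $j$,
$$
\delta_m,\quad\frac{|\mathbf Y|_{p_j}}{B_j},\quad\frac{|[\hat J^j]|_{p_j}}{B_j}\quad\text{are all at most }(\log n)^{-b_m}, \tag{4.16}
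$$
for some exponents $b_m$ that tend to infinity with $m$.

*The initial error.* We have $\mathbf r^m-\mathbf v^m=[\hat\eta^m-\eta^m]+[\eta^m\mathbf 1_{S_m^c}]$, and $p_m$ is of order $\log n$. By (4.7), (4.9) and (A.3), the first term is polynomially small. The second has degree at most $k^{m-1}$, so by Lemma A.1 and (A.3) its norm is $O((\log n)^{1+k^{m-1}/2})$. Finally, $B_m$ is of order $(\log n)^{k^m/2}$.

*The labels.* We have $n^{1/p_j}=e^{k^j/(2\rho_n)}\le e^{k^j/2}$. Hence
$$
|\mathbf Y|_{p_j}/B_j\le C\sqrt{\log n}\,(C/\log n)^{k^j/2}.
$$

*The interaction between samples.* Let $i=t_1-j\ge1$, so that $p_j=2k^i$ and $k^j=\rho_nk^{-i}\log n$. By (A.3) and (4.10),
$$
\frac{|[\hat J^j]|_{p_j}}{B_j}\le L_j(\log n)^2\,\frac{n^{1/p_j}\,p_j^{\,k^{j-1}/2}\Lambda_j(2)}{B_j}
\le L_j(\log n)^2\Big[\frac{\log n}{\bar V}\,\rho_ne^{1/\rho_n-1}\,k^{-i}(2k^i)^{1/k}\Big]^{k^j/2}.
$$
The function $x\mapsto xe^{1/x-1}$ increases on $[1,\infty)$, and $\rho_1\le k$. So the bracket is at most
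$$
(1+o_P(1))\,\frac{(2ek)^{1/k}}e\,k^{-(i-1)(1-1/k)}.
$$
For $k\ge3$ we have $(2ek)^{1/k}/e<0.94$ and $k^{-(1-1/k)}<1/2$. With high probability the bracket is therefore at most $0.95^{\,i}$ for all $i$.

Since $\log L_j=o(k^j)$, the ratio is at most $C(\log n)^2\exp(-(t_1-j)k^j/50)$. The product $(t_1-j)k^j$ increases with $j$ for $j\le t_1-1$, so it is at least $(t_1-m)k^m$. As $t_1\ge\log_k\log n$, this proves (4.16).

Since $kp_{j+1}=p_j$, (4.14) shows that whenever $\delta_j\le1$,
$$
|\mathbf g^j-\mathbf v^{j+1}|_{p_{j+1}}\le C\big(\delta_j+(\log n)^{-b_m}\big)B_{j+1}. \tag{4.17}
$$
Together with (4.5) and (4.16), this gives
$$
\delta_{j+1}\le C\big(\delta_j+(\log n)^{-b_m}\big)\qquad(m\le j\le t_1-2).
$$
Here $C$ does not depend on $m$, and $C^{t_1}$ is at most a fixed power of $\log n$. We may therefore fix $m$ so large that all $\delta_j\le1$, and that (4.17) at $j=t_1-1$, combined with (4.15), gives
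$$
|\mathbf g^{t_1-1}-\mathbf v^{t_1}|_2=o_P(a_{t_1}).
$$

The estimate preceding (4.10) gives
$$
\log|\mathbf w^{t_1-1}|\le\tfrac12k^{t_1-1}\log\log n+O(\log n),
$$
while $\log a_{t_1}=\frac12k^{t_1}\log\log n+O(\log n)$. So $|\mathbf w^{t_1-1}|=o_P(a_{t_1})$, and (3.1) gives (4.13) for $j=t_1$.

**The remaining steps.** Suppose (4.13) holds for $j=t_1+i$. By (4.12), $\mathbf v^j$ is within $o_P(a_j)$, in Euclidean norm, of a vector with at most $\log n$ nonzero entries. The largest entry of $\mathbf X\mathbf X^\top-\mathbf I$ in modulus is $O_P(\sqrt{(\log n)/n})$, and $\|\mathbf X\|_{\rm op}\le C$. Therefore
$$
|\mathbf w^j|^2=|\mathbf v^j|^2+o_P(a_j^2),\qquad|\mathbf r^j-\mathbf v^j|_\infty=o_P(a_j),\qquad|\mathbf r^j-\mathbf v^j|_2=O_P(a_j). \tag{4.18}
$$
Interpolating between the last two bounds gives $|\mathbf r^j-\mathbf v^j|_{2k}=o_P(a_j)$. Also $|\mathbf Y|_{2k}=o_P(a_j)$, because $a_j$ grows faster than any power of $n$. So (4.14) gives $|\mathbf g^j-\mathbf v^{j+1}|_2=o_P(a_j^k)$.

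We have $a_j^k=O(a_{j+1})$, since $U(nb^j)-U(nb^{j+1})=O(1)$ and $k^{j+1}=O(\log n)$. Moreover $|\mathbf w^j|=O_P(a_j)=o_P(a_{j+1})$. This proves (4.13) for $j+1$.

**Proof of Theorem 3.1(iv).** The convergence in law follows from (4.12) and (4.18) at $j=t$. Since $U(nb^t)\sim\log n$, we have $a_t^2=(2\kappa\log n)^{k^t}n^{o(1)}$. By part (i),
$$
\frac{a_t^2}{d\,C_\theta(t,t)}=n^{-1+o(1)}(e/\rho)^{\rho\log n}=d^{-(\rho\log\rho-\rho+1)+o(1)}.\qquad∎
$$

**Proof of Theorem 3.1(iii).** Let $t_2$ be the first time with $k^{t_2}\ge(1+\varepsilon)\log d$. Passing to subsequences, we may assume that $k^{t_2}/\log d$ converges, so that (iv) applies at $t_2$.

On the event $\|\mathbf X\|_{\rm op}\le C$, (3.1) gives
$$
|\mathbf w^{t+1}|+\sqrt n\le C(|\mathbf w^t|+\sqrt n)^k\quad\text{for every }t.
$$
Iterate this from $t_2$. For any fixed $\delta>0$, with high probability,
$$
|\mathbf w^t|^2\le\big(2(1+\delta)\kappa\log n\big)^{k^t}\quad\text{for all }t\ge t_2 .
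$$
Put $x_t=k^t/\log d\ge1+\varepsilon$. By part (i), uniformly in $t\ge t_2$,
$$
d\,C_\theta(t,t)=\big((2+o(1))\,\kappa\log n\cdot x_te^{1/x_t-1}\big)^{k^t}.
$$
The factor $x_te^{1/x_t-1}$ is bounded below by a constant greater than $1$. Choosing $\delta$ small concludes the proof. ∎

## 5. Conclusion

Under (A1)–(A4), the discrete DMFT equations are valid for $\log_k\log d$ steps, up to one step, and fail afterwards. The theorem of [12] therefore cannot be extended past that time over its class of pseudo-Lipschitz updates of order $k\ge3$, nor can its equations be passed to the small-step limit on that class. Just beyond the horizon the norm of the iterate does not concentrate, so the obstruction lies in the algorithm as well as in the equations.

We have not treated the critical window $k^t/\log d\to1$. Our positive result, Theorem 3.1(ii), uses both the polynomial form of the loss and the quadratic regularizer. It remains open whether every pseudo-Lipschitz update of order $k$ has at least the same horizon.

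## Appendix A. Useful probability results

**Lemma A.1** (Hypercontractivity). *If $F\in\mathcal P_t$ has degree at most $D$ and $p\ge2$, then*
$$
\|F\|_p\le C^t(p-1)^{D/2}\|F\|_2. \tag{A.1}
$$

*Proof.* For each value of $(s^0,\dots,s^{t-1})$, Gaussian hypercontractivity [16, Chapter 5] gives this inequality with constant $1$. Each value that occurs has probability at least $c^t$. ∎

**Lemma A.2** (Uniform sampling of polynomials). *Let $\nu=\exp((\log\log n)^3)$. For each $p\in[2,4]$, with high probability,*
$$
|\langle F,G\rangle_n-\langle F,G\rangle|\le\nu\,n^{2/p-1}\|F\|_p\|G\|_p\quad\text{for all }F,G\in\mathcal P_T. \tag{A.2}
$$
*For each $t\le T$ and $p\ge1$, possibly depending on $n$, with probability at least $1-1/\log n$,*
$$
|[F]|_p\le n^{1/p}(\log n)(\dim\mathcal P_t)\,\|F\|_p\quad\text{for all }F\in\mathcal P_t. \tag{A.3}
$$

*Proof.* By Auerbach's lemma, the normed space $(\mathcal P_t,\|\cdot\|_p)$ has a basis $(F_i)$ with $\|F_i\|_p=1$ in which the coordinates of any $F$ are at most $\|F\|_p$ in modulus. Thus $|[F]|_p\le\|F\|_p\sum_i|[F_i]|_p$. By Jensen's inequality each term of the sum has mean at most $n^{1/p}$. Markov's inequality gives (A.3).

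For independent centered $Y_\mu$ and $1\le q\le2$, the von Bahr–Esseen inequality [2] states that $\mathbb E|\sum_\mu Y_\mu|^q\le2\sum_\mu\mathbb E|Y_\mu|^q$. With $q=p/2$ and $t=T$, it gives
$$
\mathbb E\,|\langle F_i,F_j\rangle_n-\langle F_i,F_j\rangle|\le4n^{2/p-1}.
$$
Sum over $i,j$ and apply Markov's inequality. Since $(\dim\mathcal P_T)^2=e^{O((\log\log n)^2)}=o(\nu)$, this gives (A.2). ∎

Much finer versions of the next lemma are known for homogeneous Gaussian chaos [14].

**Lemma A.3** (Tails of Gaussian polynomials). *Let $P$ be a polynomial of degree $D\ge1$ in a standard Gaussian vector $Z$. Let $h_P$ be the maximum modulus on the unit sphere of its top-degree part $P_{\rm top}$, and put $V=\frac12(|P(Z)|/h_P)^{2/D}$. As $u\to\infty$,*
$$
\mathbb P(V>u)=e^{-u+o(u)},\qquad\frac{\mathbb P(V>u+v)}{\mathbb P(V>u)}\to e^{-v}\quad(v\in\mathbb R).
$$
*Consequently $\|V\|_p\sim p/e$ as $p\to\infty$.*

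*Proof.* Write $Z=\sqrt{2E}\,\Omega$, where $E$ has a Gamma law and $\Omega$ is independent and uniform on the sphere. Put $\tau(\Omega)=(|P_{\rm top}(\Omega)|/h_P)^{2/D}$, a continuous function with maximum $1$. As $E\to\infty$, we have $V=E(\tau+o(1))$ uniformly in $\Omega$.

This gives the first claim. It also gives
$$
\mathbb P(V>u,\ \tau\le1-\delta)\le e^{-u/(1-\delta)+o(u)},
$$
which is negligible for each $\delta\in(0,1/2)$.

On $\{\tau>1-\delta\}$ we have $\partial V/\partial E=\tau+o(1)$ uniformly. So for large $u$ the event $\{V>u\}$ is there of the form $\{E>E_u(\Omega)\}$, with $E_{u+v}-E_u\to v/\tau$ uniformly. The conditional ratio of the two tails thus tends uniformly to $e^{-v/\tau}$. Letting $\delta\to0$ proves the second claim. The moment estimate follows from the first claim and Stirling's formula. ∎

The last lemma is the usual Poisson description of the frozen phase; compare [5, 7].

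**Lemma A.4** (Extremes). *Let $V_1,\dots,V_n$ be i.i.d. copies of $V$, and put $U(N)=\inf\{u:\mathbb P(V>u)\le1/N\}$. Then $U(N)\sim\log N$, and for $N$ large and $N'\ge N$,*
$$
U(N')-U(N)\le1+2\log(N'/N).
$$
*Let $I$ contain each index with probability $N/n$, independently of everything else. If $N\to\infty$ and $D/\log N\to\rho\in(1,\infty)$, the decreasing rearrangement of $((V_\mu/U(N))^D)_{\mu\in I}$ converges in law in $\ell_1$ to $(\Gamma_i^{-\rho})_{i\ge1}$.*

*Proof.* The claims on $U$ follow from Lemma A.3, which gives $\mathbb P(V>u+1)\le e^{-1/2}\mathbb P(V>u)$ for large $u$.

Put $W_\mu=e^{V_\mu-U(N)}$. The law of $V$ is continuous, so $N\,\mathbb P(W_1>w)\to1/w$ for every $w>0$. Hence the point process $(W_\mu)_{\mu\in I}$ converges to $(1/\Gamma_i)$ on every interval $(\delta,\infty)$ [25]. For $W_\mu$ in a compact subset of $(0,\infty)$, we have $(V_\mu/U(N))^D=W_\mu^\rho+o(1)$.

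It remains to bound the small terms. Fix $\rho'\in(1,\rho)$. If $W_\mu\le1$ and $N$ is large, the inequality $1+x\le e^x$ gives $(V_\mu/U(N))^D\le W_\mu^{\rho'}$. The tail of $e^V$ is regularly varying with index $-1$, so Karamata's theorem [25] gives
$$
N\,\mathbb E\big[W_1^{\rho'};\,W_1\le\delta\big]\to\frac{\delta^{\rho'-1}}{\rho'-1}.
$$
This vanishes as $\delta\to0$. ∎

## Appendix B. Proof of Lemma 4.2

Define $K_t(p)$ by
$$
\|\eta^t\|_p=\big(K_t(p)\,pk^t/e\big)^{k^t/2}.
$$
For fixed $m\ge1$, Lemma 4.1(b) and Lemma A.3 give
$$
\lim_{p\to\infty}K_m(p)=\kappa_m:=\kappa\,\bar\gamma^{-2/((k-1)k^m)},\qquad\lim_{m\to\infty}\kappa_m=\kappa. \tag{B.1}
$$

**Step 1: crude bounds.** Pólya's theorem [23] implies that, for a monic real polynomial $f$ of degree $D$, the set $\{x\in\mathbb R:|f(x)|\le\epsilon^D\}$ has length at most $4\epsilon$. Take $R=\sqrt{pD}$ and $\epsilon=R/4$. Then $|f|>(R/4)^D$ on a subset of $[-R,R]$ of length at least $R$. This set has Gaussian measure at least $e^{-pD/2}/3$. Hence
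$$
\|f(z_0)\|_p\ge\tfrac13\big(pD/(16e)\big)^{D/2}\qquad(p\ge1).
$$
Apply this to $\eta^t$ on $S_t$, conditionally on all variables other than $z_0$. By Lemma 4.1(b), we obtain $K_t(p)\ge c>0$ for all $t$ and all $p\ge1$.

It follows that $\|1+|y|\|_{kp}=o(\|\eta^t\|_{kp})$ as $t\to\infty$, uniformly in $p\geq 1$. By (A2), Hölder's inequality and the independence of $s^t$ from $(\eta^t,y)$, for large $t$,
$$
c\|\eta^t\|_{kp}^k\le\|g^t\|_p\le C\|\eta^t\|_{kp}^k\qquad(p\ge1). \tag{B.2}
$$
In particular, $\log\|g^t\|_2\ge\frac12k^{t+1}(t\log k-C)$.

On the other hand, (4.3) and (A.1) give
$$
1+N_{t+1}\le C^{t+1}(2k-1)^{k^{t+1}/2}(1+N_t)^k .
$$
Therefore $\log(1+N_t)\le\frac12k^t(t\log(2k-1)+C)$. Since $k\log k>\log(2k-1)$, we get $N_t=o(\|g^t\|_2)$. By (4.2) and (4.3),
$$
N_{t+1}+\|J^{t+1}\|_2\le C\|g^t\|_2. \tag{B.3}
$$

**Step 2: the sharp constant.** Put $\vartheta(p)=\frac2p(p-1)^{1/k}$. This function decreases on $[2,\infty)$, with $\vartheta(2)=1$ and $\vartheta_0:=\vartheta(2k)<1$. Let $D=k^{t+1}$ and $p\ge2$. For large $t$, (B.2), (B.3) and (A.1) give
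$$
\|g^t\|_p\asymp\big(K_t(kp)\,pD/e\big)^{D/2},\qquad\|J^{t+1}\|_p\le C^t\big(\vartheta(p)K_t(2k)\,pD/e\big)^{D/2}. \tag{B.4}
$$
By (4.2), with the summable sequence $\epsilon_t=Ctk^{-t}$,
$$
K_{t+1}(p)\le e^{\epsilon_t}\max\{K_t(kp),\ \vartheta(p)K_t(2k)\}. \tag{B.5}
$$
So $\bar K_t=\sup_{p\ge2k}K_t(p)$, which is finite by (A.1), is bounded in $t$.

Iterating (B.5) down to a large time $m$ gives
$$
\bar K_t\le e^{\sum_{j\ge m}\epsilon_j}\max\Big\{\sup_{p\ge k^{t-m}}K_m(p),\ \vartheta_0\sup_{j\ge m}\bar K_j\Big\}.
$$
Let $t\to\infty$ and then $m\to\infty$. By (B.1), the number $K=\limsup_t\bar K_t$ satisfies $K\le\max\{\kappa,\vartheta_0K\}$. Hence $K\le\kappa$.

One more use of (B.5) gives $\limsup_t\sup_{p\ge2}K_t(p)\le\kappa$. With (B.2), this proves
$$
\|\eta^t\|_p\le L_t\Lambda_t(p)\quad(p\ge2),\qquad\|g^t\|_p\le L_t\Lambda_{t+1}(p)\quad(p\ge1).
$$
The finitely many small values of $t$ are covered by (A.1).

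For the lower bound, fix $\kappa'\in(\vartheta_0\kappa,\kappa)$. Suppose $j$ is large, $p\ge2k$ and $K_j(kp)\ge\kappa'$. Then (B.4) gives $\|J^{j+1}\|_p\le\frac12\|g^j\|_p$, and so
$$
K_{j+1}(p)\ge e^{-\epsilon_j}K_j(kp).
$$
Choose a large $m$ with $\kappa_me^{-\sum_{j\ge m}\epsilon_j}>\kappa'$. Apply the last inequality for $j=m,\dots,t-1$, starting from $K_m(2k^{t-m+1})$, which tends to $\kappa_m$. We obtain $K_t(2k)\ge\kappa'$ for large $t$. Thus $K_t(2k)\to\kappa$, that is,
$$
\|g^t\|_2=\Lambda_{t+1}(2)\,e^{o(k^t)}.
$$

**Step 3: each gradient is almost orthogonal to the earlier ones.** The function $F=g^t-g_\perp^t$ lies in $\mathcal P_t$. By Hölder's inequality, Step 2 and (A.1),
$$
\|F\|_2^2=\langle g^t,F\rangle\le\|g^t\|_{3/2}\|F\|_3\le L_t\big(2\,(3/4)^k\big)^{k^t/2}\|g^t\|_2\|F\|_2 .
$$
Since $2(3/4)^k\le27/32$, we get $\|g_\perp^t\|_2/\|g^t\|_2\to1$. This ratio is positive for every $t$ by Lemma 4.1, so it is bounded below.

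Finally, $N_{t+1}\ge c^{t+1}_{t+1}=\sqrt\alpha\|g_\perp^t\|_2$. Together with (B.3) and $N_t=o(\|g^t\|_2)$, this proves the remaining claims. ∎

## Appendix C. Proof of Corollary 3.3

Both statements about $C_\theta$ follow directly from Proposition 3.2. In this appendix, constants do not depend on $\gamma$.

**(i)** Along gradient flow, the Cauchy–Schwarz inequality and $\mathcal R\ge0$ give
$$
|\mathbf w(\tau)-\mathbf w^0|^2\le\tau\int_0^\tau|\dot{\mathbf w}|^2\le\tau\,\mathcal R(\mathbf w^0).
$$
In particular the flow exists for all times. By the law of large numbers, $\mathcal R(\mathbf w^0)\le Cd$ with high probability.

**(ii)** Let $M=C_1(\log d)^{k/2}$, with $C_1$ chosen below. Define $\tilde l'(r,y)$ as $l'$ evaluated after clipping $r$ to $[-M,M]$. It is nondecreasing in $r$. Let $G$ be the gradient step built from $\tilde l'$, and $G_\mu$ the same step with sample $\mu$ removed. Denote their orbits from $\mathbf w^0$ by $\tilde{\mathbf w}^t$ and $\mathbf w^{t,\mu}$. The constants $C$ below do not depend on $C_1$.

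With high probability, $\|\mathbf X\|_{\rm op}\le C$, $|\mathbf y|_\infty\le C\sqrt{\log d}$ and $|\tilde l'(\mathbf r^0,\mathbf y)|\le C\sqrt d$. The clipped objectives are then $\lambda$-strongly convex and $(\lambda+CM^{k-1})$-smooth. If $c$ is small in terms of $C_1$, the maps $G$ and $G_\mu$ are therefore $(1-\gamma\lambda)$-Lipschitz. So step $t$ of every orbit has length at most $C\gamma\sqrt d\,(1-\gamma\lambda)^t$, and all orbits stay in a ball of radius $C\sqrt d$.

The orbit $\mathbf w^{t,\mu}$ is independent of $\mathbf x_\mu$. A Gaussian union bound gives, with high probability,
$$
|\mathbf x_\mu^\top\mathbf w^{t,\mu}|\le C\sqrt{\log d}\qquad\text{for all }\mu\text{ and all }t\le d.
$$
This extends to all $t$, because the orbits move by $o(1)$ in total after time $d$. Next,
$$
\tilde{\mathbf w}^{t+1}-\mathbf w^{t+1,\mu}=G(\tilde{\mathbf w}^t)-G(\mathbf w^{t,\mu})-\gamma\,\mathbf x_\mu\,\tilde l'(\mathbf x_\mu^\top\mathbf w^{t,\mu},y_\mu).
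$$
The last term has norm at most $C\gamma(\log d)^{k/2}$. By contraction, $|\tilde{\mathbf w}^t-\mathbf w^{t,\mu}|\le C(\log d)^{k/2}$ for all $t$ and $\mu$. Hence $|\mathbf X\tilde{\mathbf w}^t|_\infty\le C(\log d)^{k/2}$.

Choose $C_1$ larger than this last constant. The clipping is then never active along $\tilde{\mathbf w}^t$, so $\tilde{\mathbf w}^t=\mathbf w^t$. The limit of this orbit is a critical point of the strongly convex function $\mathcal R$, and so equals $\hat{\mathbf w}$. Summing the step lengths from time $t$ onward gives the stated rate. ∎
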